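# A Short Regret Proof for Personalized Online Federated Ensembles, with a Correction to Fed-POE

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fed-POE algorithm of Ghari and Shen, each client predicts by mixing a local model, a federated model, and $M$ random draws from an archive of earlier federated models. Their main theorem claims $\mathcal O(\sqrt T)$ regret against the best of these models. We show that the theorem is false as stated: for every fixed $M\ge2$, the regret can be linear in $T$ at the recommended learning rate. One change repairs the algorithm, namely weighting each sampled model by the number of times it was drawn. For the repaired algorithm, which equals the original when $M=1$, we prove the full bound claimed in their appendix. The proof uses one two-line inequality and one telescoping sum.

## 1 Introduction

In online federated learning, clients make predictions on their own data streams while training a shared model through a server. A client cannot know in advance whether the shared model will serve it better than a model trained locally. With non-convex models, an earlier version of the shared model may be better than both.

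Fed-POE [1] addresses this with three sets of multiplicative weights. The first mixes the local and federated models, the second samples and mixes archived models, and the third combines the two mixtures. The main result, Theorem 3 of [1], bounds the expected regret against all of these models. Its proof analyzes the three sets of weights separately and enumerates the possible samples from the archive.

We set out to simplify that proof. **The theorem cannot be proved as printed, because it is false.** Fed-POE uses the archive weights twice, once to sample and once to average. The resulting bias can be exploited by a periodic data stream. In addition, the printed bound drops a factor of 2 inside a logarithm, and the statement omits a convexity assumption that its proof uses. This paper establishes the following.

- With frequency weights on the sampled models, the bound from the appendix of [1] holds for every $M$ and has a short proof (Theorem 2). The sampling, update formulas and communication cost are unchanged.
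- The same proof covers the published algorithm, with no extra term when $M=1$ and with an extra term proportional to $T/M$ otherwise. Its only lemma also gives the convex-case guarantee of [1] with the same constants (Theorem 1).
- Both the algorithm and the printed constant need correction (Theorems 3 and 4).

## 2 Related Works

**Exponential Weights.** The update rules come from Hedge [2] and Exp3 [3]. Lemma 1 below is the standard second-order estimate for these algorithms (see e.g. [4]), and tracking the logarithm of the comparator's weight is the relative-entropy argument of [5]. Neither is new. Our simplification is to apply that argument once to the whole ensemble, including the period in which the archive grows. We know of no proof or correction of the Fed-POE bound after [1]. The gradient descent calculation for Theorem 1 is that of [6].

**Prediction with Limited Advice.** The closest earlier algorithms query only a few experts per round. In [7], one expert is drawn from the exponential weights and played, and the others are drawn uniformly. In [8], the learner plays the midpoint of two independent draws, which is our frequency rule for $M=2$, although the loss estimates differ. The bias of weights renormalized on a sample is the classical bias of ratio estimators, which [9, 10] remove by changing the sampling design.

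**Cyclic Adversaries.** Integrability of the response map appears as a condition for no-regret play in [11]. Nonzero circulation is converted into linear regret in [12], which credits related work of Ahunbay, and in [13]. Theorem 3 applies this known mechanism to the mean coefficients of Fed-POE.

## 3 Preliminaries

This section fixes the setting, recalls the algorithm, and states the claim under study.

### 3.1 Online Prediction and Federated Learning

There are $N$ clients and $T$ time steps. At step $t$, client $i$ sees $x_{i,t}$, predicts, and then sees $y_{i,t}$. The data are arbitrary but fixed, so the only randomness is the clients' sampling. For a predictor $g$, write $\ell_{i,t}(g)=\mathcal L(g(x_{i,t}),y_{i,t})$.

The federated model is $h_{\rm fed}=f(\cdot;\theta_t)$ and the local model is $h_{\rm loc}=f(\cdot;\phi_{i,t})$. Each client takes a gradient step of size $\eta$ from both parameters, using the average loss on its last $b$ samples. The server averages the updated federated parameters. We use the following assumptions.

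**A1.** $\mathcal L(f(x;\theta),y)$ is convex in $\theta$.

**A2.** $\|\nabla_\theta\mathcal L(f(x;\theta),y)\|\le G$.

**A3.** $0\le\mathcal L(f(x;\theta),y)\le1$.

**A4.** $\mathcal L(\cdot,y)$ is nonnegative and convex in the prediction.

A1–A3 are from [1]. A4 is not listed there, but Appendices B and C of [1] use it, and it allows non-convex models. Under A3 and A4, every convex combination of models has loss in $[0,1]$.

### 3.2 Fed-POE and Its Claimed Bound

The server stores $\rho_j=\theta_{jn}$ at the end of step $jn$, as long as $jn\le U$, where $U\le T$. After step $U$ the archive therefore holds $D=\lfloor U/n\rfloor$ models $h_j=f(\cdot;\rho_j)$.

We describe one client and omit its index. All weights start at 1. The client forms

$$f_t=\frac{\alpha_th_{\rm fed}+\beta_th_{\rm loc}}{\alpha_t+\beta_t},\qquad \tilde f_t=\sum_ja_{j,t}h_j,\qquad \bar f_t=\frac{\gamma_tf_t+\delta_t\tilde f_t}{\gamma_t+\delta_t},\tag{1}$$

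and predicts with $\bar f_t$. While the archive is empty, we set $\tilde f_t=f_t$. After step $t$, each of $\alpha_t,\beta_t,\gamma_t,\delta_t$ is multiplied by $e^{-\eta_c\ell_t(g)}$, where $g$ is the predictor it weights in (1).

To obtain the coefficients $a_{j,t}$, the client normalizes weights $w_{j,t}$ over the current archive to get a distribution $p_t$. It draws $J_1,\dots,J_M$ independently from $p_t$ and downloads the models in $S_t=\{J_1,\dots,J_M\}$. The published coefficients are

$$a_{j,t}=\frac{w_{j,t}\mathbf 1\{j\in S_t\}}{\sum_{m\in S_t}w_{m,t}}.\tag{2}$$

Model $j$ is downloaded with probability $q_{j,t}=1-(1-p_{j,t})^M\ge p_{j,t}$. Its weight is updated by

$$w_{j,t+1}=w_{j,t}e^{-\eta_cz_{j,t}},\qquad z_{j,t}=\frac{\ell_t(h_j)}{q_{j,t}}\mathbf 1\{j\in S_t\},\tag{3}$$

with $z_{j,t}=0$ if it is not yet stored.

For $h\in\mathbb H=\{h_{\rm fed},h_{\rm loc},h_1,\dots,h_D\}$, define

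$$R_i(h)=\mathbb E\sum_{t=1}^T\big(\ell_{i,t}(\bar f_{i,t})-\ell_{i,t}(h)\big).$$

The *personalized regret* of client $i$ is $\max_hR_i(h)$, and the *global regret* is $\max_h\frac1N\sum_iR_i(h)$. Appendix C of [1] concludes, using $2\le D\le U/n$, that both are at most

$$B=\frac{\ln(2U/n)}{\eta_c}+\frac{\eta_c}2\Big(\frac Un+1\Big)T+\Big(1-\frac{\eta_cU}{2n}\Big)U.\tag{4}$$

The statement of Theorem 3 in [1] has $\ln2U-\ln2n$ in place of $\ln(2U/n)$. We call that version the *printed bound*.

## 4 Regret of Personalized Ensembles

We first treat the mixture of the local and federated models, and then the complete algorithm.

### 4.1 Ensemble Learning

The following is Theorem 2 of [1], with the zero initialization and assumption A4 used in its proof made explicit.

**Theorem 1.** *Assume A1–A4, $b=1$ and $\theta_1=\phi_{i,1}=0$. For every parameter $\theta$, let*

$$C(\theta)=\frac{\|\theta\|^2}{2\eta}+\frac{\ln2}{\eta_c}+\frac{\eta G^2T}2+\frac{\eta_cT}2.$$

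*Then $\sum_t\big(\ell_{i,t}(f_{i,t})-\ell_{i,t}(f(\cdot;\theta))\big)\le C(\theta)$ for every client $i$, and hence also on average over the clients.*

Appendix A contains the proof. Choosing $\theta$ to be a client's best parameter gives the personalized bound of [1]. Choosing the best common parameter gives the global bound.

### 4.2 Model Selection

The draws already favor models of large weight, so there is no need to weight them again. We replace (2) by the *frequency coefficients*

$$a_{j,t}=\frac{|\{m:J_m=j\}|}M,\qquad\text{that is,}\qquad\tilde f_t=\frac1M\sum_{m=1}^Mh_{J_m}.\tag{5}$$

Their conditional mean is exactly $p_t$. For $M=1$, rules (2) and (5) coincide.

**Theorem 2 (corrected main theorem).** *Assume A3, A4 and $2n\le U\le T$. Let $M\ge1$ and $\eta_c>0$.*

*(a) With the coefficients (5), the global regret and every personalized regret are at most $B$.*

*(b) With the published coefficients (2), they are at most $B$ if $M=1$, and at most $B+\frac{D(T-U)}{eM}$ in general.*

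Appendix B contains the proof. Take $\eta_c=\Theta(1/\sqrt T)$, $U=\mathcal O(\sqrt T)$ and $U/n=\mathcal O(1)$. Then (a) gives $\mathcal O(\sqrt T)$ regret for every $M$. By (b), the published algorithm has this rate when $M=1$ or $M\ge\sqrt T$.

**Comparison with the Original Argument.** The ensemble (1) is a tree of depth two whose leaves are the models in $\mathbb H$. We track the product of the two normalized weights on the path to the comparator. It starts at no less than $1/(2D)$ and never exceeds 1, and regret forces its logarithm to grow. This replaces the separate cumulative bounds, the use of Hölder's inequality, and the restart at time $U$ in [1]. Under (5), linearity of expectation replaces the enumeration of samples.

## 5 Counterexamples

Appendix C of [1] asserts that, under (2), the conditional expected loss of $\tilde f_t$ is at most $\sum_jp_{j,t}\ell_t(h_j)$. The enumeration behind this step omits multinomial coefficients, and the assertion fails. Take $M=2$, $p_t=(\frac34,\frac14)$, predictions $(1,0)$, label 0 and absolute loss. The expected loss is

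$$\tfrac9{16}+\tfrac6{16}\cdot\tfrac34=\tfrac{27}{32}>\tfrac34.$$

The next result shows that no other argument can close this gap.

**Theorem 3.** *Fix $M\ge2$ and $A>0$. There is $c>0$ such that the following holds for all large $T$. For $\eta_c=A/\sqrt T$, any $U=4n\le cT$, any $\eta>0$ and any $b\ge1$, there is a one-client instance satisfying A3 and A4 on which Fed-POE with coefficients (2) has regret at least $cT$.*

Appendix C contains the proof. For $n=\mathcal O(\sqrt T)$, both $B$ and the printed bound are $\mathcal O(\sqrt T)$, so both are violated. Separately, the factor 2 in the logarithm of (4) cannot be dropped, even when the two rules coincide.

**Theorem 4.** *Let $M=n=1$, $U=2$ and $\eta_c=T^{-2/3}$. There are one-client instances satisfying A3 and A4 with regret at least $(\ln2+\frac14-o(1))/\eta_c$, whereas the printed bound is $(\ln2+o(1))/\eta_c$.*

Appendix D contains the proof.

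## 6 Conclusions

The published Fed-POE guarantee fails for every fixed $M\ge2$, because renormalizing the weights on a weighted sample introduces bias. Averaging the draws removes the bias, and the intended bound then follows from one telescoping sum. The counterexamples concern worst-case data and do not contradict the experiments in [1].

## Appendix A. Proof of Theorem 1

Throughout the appendices we fix a client, omit its index, and write $\lambda=\eta_c$. Both upper bounds rest on the following inequality.

**Lemma 1.** *Let $p$ be a positive probability vector and let $\ell_j\in[0,1]$. Let $S$ be a random set with $\Pr(j\in S)=q_j>0$. Put $z_j=\ell_j\mathbf 1\{j\in S\}/q_j$, and let $p^+$ be the probability vector proportional to $(p_je^{-\lambda z_j})_j$. Then for every $k$,*

$$\sum_jp_j\ell_j-\ell_k\le\frac1\lambda\,\mathbb E\ln\frac{p_k^+}{p_k}+\frac\lambda2\sum_j\frac{p_j}{q_j}.$$

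*Proof.* By $\ln x\le x-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\ln\frac{p_k^+}{p_k}=-\lambda z_k-\ln\sum_jp_je^{-\lambda z_j}\ge-\lambda z_k+\sum_jp_j\Big(\lambda z_j-\frac{\lambda^2z_j^2}2\Big).$$

Take expectations, using $\mathbb Ez_j=\ell_j$ and $\mathbb Ez_j^2\le1/q_j$. ∎

When all losses are observed, every $q_j$ equals 1 and the last term of the lemma is $\lambda/2$.

*Proof of Theorem 1.* Let $v_t=\beta_t/(\alpha_t+\beta_t)$. By A4 and Lemma 1,

$$\ell_t(f_t)-\ell_t(h_{\rm loc})\le\frac1\lambda\ln\frac{v_{t+1}}{v_t}+\frac\lambda2.$$

Let $\nabla_t$ be the local gradient, so that $\phi_{t+1}=\phi_t-\eta\nabla_t$. By A1 and A2,

$$\ell_t(h_{\rm loc})-\ell_t(f(\cdot;\theta))\le\nabla_t\cdot(\phi_t-\theta)\le\frac{\|\phi_t-\theta\|^2-\|\phi_{t+1}-\theta\|^2}{2\eta}+\frac{\eta G^2}2.$$

Add the two inequalities and sum over $t$, using $v_1=\frac12$, $v_{T+1}\le1$ and $\phi_1=0$. ∎

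## Appendix B. Proof of Theorem 2

Rewrite (4) as

$$B=\frac{\ln(2U/n)}\lambda+\frac{\lambda T}2+U+\frac{\lambda U}{2n}(T-U).$$

If $\lambda>2$, then $B>T$ and there is nothing to prove. So let $\lambda\le2$. Write $\mathbb E_t$ for expectation given the draws before step $t$.

**Part (a).** Fix $h\in\mathbb H$. Let $g_t$ be its branch of the ensemble: $\tilde f_t$ if $h$ is archived, and $f_t$ otherwise. Let $u_t$ be the normalized weight of $g_t$ in $\bar f_t$. Let $v_t$ be the normalized weight of $h$ in its branch, where for $h=h_k$ we take $v_t=w_{k,t}/\sum_{j=1}^Dw_{j,t}$, including models not yet stored.

We claim that

$$\ell_t(\bar f_t)-\ell_t(g_t)\le\frac1\lambda\ln\frac{u_{t+1}}{u_t}+\frac\lambda2,\tag{6}$$

$$\mathbb E_t\ell_t(g_t)-\ell_t(h)\le\frac1\lambda\mathbb E_t\ln\frac{v_{t+1}}{v_t}+\begin{cases}1,&t\le U,\\ \lambda D/2,&t>U.\end{cases}\tag{7}$$

For every outcome of the draws, (6) follows from A4 and Lemma 1 with all losses observed. The same argument gives (7) for $h_{\rm fed}$ and $h_{\rm loc}$, since $\lambda/2\le\min\{1,\lambda D/2\}$. For $h=h_k$ there are two cases.

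- Let $t\le U$. Weights never increase, so $\ln(v_{t+1}/v_t)\ge-\lambda z_{k,t}$. Now use $\mathbb E_tz_{k,t}\le\ell_t(h_k)$ and $\ell_t(\tilde f_t)\le1$.
- Let $t>U$. Then $v_t=p_{k,t}$, and A4 and (5) give $\mathbb E_t\ell_t(\tilde f_t)\le\sum_jp_{j,t}\ell_t(h_j)$. Now apply Lemma 1 with $q_{j,t}\ge p_{j,t}$.

Add (6) and (7), take expectations, and sum over $t$:

$$R(h)\le\frac1\lambda\,\mathbb E\ln\frac{u_{T+1}v_{T+1}}{u_1v_1}+\frac{\lambda T}2+U+\frac{\lambda D}2(T-U).$$

We have $u_{T+1}v_{T+1}\le1$, and $u_1v_1\ge1/(2D)$ because $D\ge2$. Since $D\le U/n$, it follows that $R(h)\le B$. This holds for every client and every $h$, so it bounds both regrets. ∎

**Part (b).** For $M=1$ the two rules coincide. In general, (5) was used only in the case $t>U$. Under (2), $a_{j,t}\ge p_{j,t}$ on $S_t$ and $a_{j,t}=0$ elsewhere. Therefore

$$\sum_j(a_{j,t}-p_{j,t})\ell_t(h_j)\le\sum_{j\in S_t}(a_{j,t}-p_{j,t})=\sum_{j\notin S_t}p_{j,t}.$$

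The right side has conditional mean $\sum_jp_{j,t}(1-p_{j,t})^M\le D/(eM)$, because $pe^{-Mp}\le1/(eM)$. Add this term to (7) for $t>U$. ∎

**Remark 1 (a sharper bound).** Bernoulli's inequality gives $(1-p)^{-M}\ge1+Mp/(1-p)$, which rearranges to $p/q\le(1+(M-1)p)/M$ for $q=1-(1-p)^M$. So $D$ may be replaced by $1+(D-1)/M$ in (7). In particular, rule (5) satisfies even the printed bound whenever $\lambda^2(D-1)(1-1/M)(T-U)\ge2\ln2$.

**Remark 2 (a repair that keeps (2)).** One may change the sampling instead, as in [7, 9, 10]. With $d$ archived models and $m=\min\{M,d\}$, draw $J_1$ from $p_t$ and then $m-1$ other models uniformly without replacement. For $j\in S$ and $|S|=m$,

$$\Pr(J_1=j,\ S_t=S)=p_{j,t}\Big/\binom{d-1}{m-1}.$$

Thus (2) is the conditional law of $J_1$ given $S_t$, and its mean is $p_t$. With the new inclusion probabilities $q_{j,t}\ge p_{j,t}$ used in (3), the proof of (a) applies unchanged.

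## Appendix C. Proof of Theorem 3

We first show that any sequence of archive losses can occur in an actual run of the algorithm.

**Lemma 2.** *Let $U=Dn$, $\eta>0$, $b\ge1$ and $L_{U+1},\dots,L_T\in[0,1]^D$. There is a one-client instance with absolute loss, labels 0, and a smooth $[0,1]$-valued model such that $w_{j,U+1}=1$ for all $j$ and, for $t>U$,*

$$h_j(x_t)=L_{j,t},\qquad h_{\rm fed}(x_t)=h_{\rm loc}(x_t)=1.$$

*Proof.* Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-\frac14,\frac14]$, with $\chi(0)=1$ and $\chi'(\sigma_0)=b/\eta$ at some $\sigma_0\in(-\frac14,0)$. For $\theta\in\mathbb R$ and inputs $x=(L,\sigma)\in[0,1]^D\times(-\frac14,\frac14)^D$, let

$$f(x;\theta)=1-\sum_{j=1}^D(1-L_j)\,\chi(\theta-j+\sigma_j).$$

The summands have disjoint supports in $\theta$, so $f\in[0,1]$ and the loss equals $f$. Start at $\theta_1=\phi_1=1$. Use $x_{jn}=(0,\sigma_0e_j)$ for $j\le D$, use $x_t=(0,0)$ at all other $t\le U$, and use $x_t=(L_t,0)$ for $t>U$.

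Since $\chi'(0)=0$, the derivative $\partial_\theta f(x_t;\theta)$ vanishes at integer $\theta$ except when $(t,\theta)=(jn,j)$ with $j\le D$, where it equals $-b/\eta$. Hence both parameters equal $j$ for $(j-1)n<t\le jn$, and equal $D+1$ for $t>U$. So $\rho_j=j$, and the predictions after step $U$ are as stated. Model $j$ has zero loss for $jn<t\le U$, so its weight remains 1. ∎

Now take $D=4$. For $v\in\mathbb R^4$, let $r(v)$ be the mean of the coefficient vector (2) when $w_j=e^{-v_j}$. The map $r$ is smooth, takes values in the probability simplex, and is unchanged when a multiple of $\mathbf 1=(1,1,1,1)$ is added to $v$.

**Lemma 3.** *For every $M\ge2$, there is a closed polygonal path $\Gamma$ through $0$ with $\oint_\Gamma r\cdot dv>0$.*

*Proof.* First consider $m\ge1$ draws from three models with weights $(\frac12,\frac14,\frac14)$, and let $\mu_m$ be the mean coefficient of model 1. This coefficient is 1 with probability $2^{-m}$ and 0 with probability $2^{-m}$. It is $\frac23$ when $S=\{1,2\}$ or $S=\{1,3\}$, each of which has probability $(3^m-2^m-1)/4^m$. Otherwise it is $\frac12$. Hence

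$$\mu_m=\frac12+\frac{3^m-2^m-1}{3\cdot4^m},\qquad\mu_{M-1}-\mu_M=\frac{3^{M-1}-2^M-3}{3\cdot4^M}\ne0,$$

because the last numerator is not divisible by 3.

Return to four models, and write $r$ as a finite sum over sequences of draws. As a function of $w$, it is smooth near $(\frac12,\frac14,\frac14,0)$. Indeed, the only denominator in (2) that vanishes there belongs to $S=\{4\}$, whose coefficient vector is constant.

Set $w=(\frac12,\frac14,\frac14,\epsilon)$. Conditioning on whether model 4 is drawn zero times, once, or more often gives

$$r_1=(1-M\epsilon)\mu_M+M\epsilon\,\mu_{M-1}+\mathcal O(\epsilon^2).$$

On the other hand, $r_4$ is $w_4^2$ times a smooth function. A sequence containing 4 and another index contributes one factor $w_4$ through its probability and one through (2). The sequence $(4,\dots,4)$ contributes the factor $w_4^M$.

Since $\partial/\partial v_j=-w_j\,\partial/\partial w_j$, we obtain

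$$\frac{\partial r_4}{\partial v_1}-\frac{\partial r_1}{\partial v_4}=M(\mu_{M-1}-\mu_M)\epsilon+\mathcal O(\epsilon^2),$$

which is nonzero for small $\epsilon>0$. By Green's theorem, a small square around such a point, parallel to the $(v_1,v_4)$ plane, has nonzero circulation. Orient it so that the circulation is positive, and join it to $0$ by a segment traversed in both directions. ∎

*Proof of Theorem 3.* Parametrize $\Gamma$ at speed $\frac12$ with $\Gamma(0)=0$, and extend it periodically. Let $\Lambda$ be its period and $\kappa>0$ its circulation. Below, $C$ denotes constants that depend only on $M$, $A$ and $\Gamma$.

**The data.** Let $\varepsilon\in(0,\frac12]$, $K=\lfloor\varepsilon T\rfloor$ and $\Gamma_s=\Gamma(\lambda s)$, and suppose $U\le T/2$. Apply Lemma 2 with

$$L_{U+1+s}=\tfrac12\mathbf 1+\frac{\Gamma_{s+1}-\Gamma_s}\lambda\in[0,1]^4\qquad(0\le s<K),$$

and with $L_t=\mathbf 1$ afterwards. The later steps contribute no regret, since every model then has loss 1.

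**The weights follow the path.** By (3), for $0\le s\le K$,

$$-\ln w_{U+1+s}=\frac{\lambda s}2\mathbf 1+\Gamma_s+\xi_s,\qquad\xi_s=\lambda\sum_{t=U+1}^{U+s}(z_t-L_t),$$

and $\xi_s$ is a martingale. Let $\tau$ be the first $s$ with $\|\xi_s\|>1$. Because $\Gamma$ is bounded, $q_{j,U+1+s}\ge p_{j,U+1+s}\ge1/C$ for $s<\tau$. Each increment of the stopped martingale therefore has second moment at most $C\lambda^2$, and

$$\mathbb E\|\xi_{s\wedge\tau}\|^2\le C\lambda^2K\le C\varepsilon.$$

The map $r$ is bounded and locally Lipschitz, and $\min\{1,\|\xi_s\|\}\le\|\xi_{s\wedge\tau}\|$. Hence

$$\mathbb E\|r(\Gamma_s+\xi_s)-r(\Gamma_s)\|\le C\,\mathbb E\min\{1,\|\xi_s\|\}\le C\sqrt\varepsilon.\tag{8}$$

**Each lap adds regret.** At $t=U+1+s$, the loss equals the prediction and $f_t(x_t)=1$. Thus $\ell_t(\bar f_t)\ge\ell_t(\tilde f_t)=a_t\cdot L_t$. Using $(r-e_1)\cdot\mathbf 1=0$, then (8) and the Lipschitz property of $r$, we get

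$$\begin{aligned}\mathbb E\ell_t(\bar f_t)-\ell_t(h_1)&\ge\frac1\lambda\,\mathbb E\big[r(\Gamma_s+\xi_s)-e_1\big]\cdot(\Gamma_{s+1}-\Gamma_s)\\&\ge\frac1\lambda\int_{\lambda s}^{\lambda(s+1)}(r(\Gamma)-e_1)\cdot d\Gamma-C\lambda-C\sqrt\varepsilon.\end{aligned}$$

Sum over $s<K$. Each full period contributes $\kappa$ to the integral, and the last partial period contributes at least $-C$. The first $U$ steps contribute regret at least $-U$. Therefore

$$R(h_1)\ge K\Big(\frac\kappa\Lambda-C\lambda-C\sqrt\varepsilon\Big)-\frac C\lambda-U.$$

Fix $\varepsilon$ with $C\sqrt\varepsilon\le\kappa/(2\Lambda)$, and set $c=\min\{\frac12,\kappa\varepsilon/(8\Lambda)\}$. For $U\le cT$, the right side is at least $3cT-\mathcal O(\sqrt T)$, which exceeds $cT$ for large $T$. ∎

## Appendix D. Proof of Theorem 4

Apply Lemma 2 with $D=2$ and $L_t=(0,1)$. For $t>2$ we have $w_{1,t}=1$ and $w_{2,t}\le1$. Jensen's inequality gives $\mathbb Ew_{2,t}\ge e^{-\lambda t}$, so

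$$\mathbb E\ell_t(\tilde f_t)=\mathbb E\frac{w_{2,t}}{1+w_{2,t}}\ge\frac{e^{-\lambda t}}2.$$

Since $\gamma_t\ge e^{-\lambda t}$ and $\delta_t\le1$, the normalized weight of $f_t$ is at least $\omega_t=1/(1+e^{\lambda t})\le\frac12$. The loss of $f_t$ is 1, and therefore

$$\mathbb E\ell_t(\bar f_t)\ge\omega_t+(1-\omega_t)\,\mathbb E\ell_t(\tilde f_t)\ge\frac1{1+e^{\lambda t}}+\frac{e^{-\lambda t}}4.$$

Model 1 has total loss at most 2. As $\lambda\to0$ and $\lambda T\to\infty$, summing over $t$ gives

$$\lambda R(h_1)\ge\int_0^\infty\Big(\frac1{1+e^s}+\frac{e^{-s}}4\Big)ds-o(1)=\ln2+\frac14-o(1).$$

The printed bound multiplied by $\lambda$ is $\ln2+\frac32\lambda^2T+2\lambda(1-\lambda)=\ln2+o(1)$. ∎
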